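\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}

\title{The Sharp Bound on Portfolio Quality\\ under Unknown Mean and Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A portfolio of $p$ assets is estimated from $n$ Gaussian observations of
unknown mean and covariance. Pav bounded its expected signal-noise ratio by
$\sqrt{n}\zeta^2/\sqrt{p-1+n\zeta^2}$, where $\zeta$ is the population maximum,
under assumptions of `directional' and `residual' independence. We find the
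best possible bound, for every $n$, $p\ge2$ and $\zeta$, using only the first
assumption, and only on an arbitrarily small open set of parameters. For
$p\le n$ the bound is attained by the sample Markowitz portfolio and, up to
scale, by no other estimator in the class. In particular, the $\sqrt{n}$ in the
numerator can be replaced by $\sqrt{n-p+1}$. For $p>n$ every directionally
independent estimator has expected signal-noise ratio exactly zero. The proof
adjoins a fictitious observation to the sample, which allows a completeness
argument to take the place of the Cram\'er-Rao inequality. We also give sharp
bounds under subspace and hedging constraints, and an averaged form of the
bound that holds for all estimators.
\end{abstract}

\section{Introduction}

Consider $p$ assets whose returns have mean $\mu$ and covariance $\Sigma$. The
largest ratio of expected return to risk available from them is
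\begin{equation}
\zeta=\sqrt{\mu^\top\Sigma^{-1}\mu},
\end{equation}
and it is earned by the Markowitz portfolio, $\Sigma^{-1}\mu$. \cite{markowitz}
An investor who has only $n$ past returns must settle for less. The usual
plug-in estimate of this portfolio often does poorly, and many substitutes have
been offered. \cite{michaud,demiguel} One would like to know how much of the
shortfall is the fault of the method, and how much cannot be avoided.

Pav showed that some of it cannot. \cite[Theorem 2.4]{pav2014} For Gaussian
returns and an estimator $\hat w$ satisfying two conditions, Directional
Independence and Residual Independence, he bounded the expectation of the
achieved signal-noise ratio $q(\hat w)$ by
\begin{equation}
\label{eq:pav}
\E q(\hat w)\le\frac{\sqrt n\,\zeta^2}{\sqrt{p-1+n\zeta^2}}.
\end{equation}
His Cram\'er-Rao argument holds $\Sigma$ fixed, so it charges nothing for
estimating the covariance. It also does not identify a best estimator. He asked
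how tight the bound is, and whether Directional Independence can be weakened.

Much of the later work evaluates particular estimators. Kourtis gave formulas
for the expected squared signal-noise ratio of estimated efficient portfolios.
\cite{kourtis} Paulsen and S\"ohl, and then Pav, studied inference on the
achieved ratio, treating $\Sigma$ as known. \cite{paulsen,pav2020} Kan, Wang and
Zheng found the exact distribution and mean of the achieved ratio of the sample
Markowitz portfolio. \cite{kwz} Its expectation has also been optimized within
families of sample mean-variance portfolios. \cite{maxoos} These results do not
bound what other estimators might achieve. Da, Nagel and Xiu do bound all
feasible strategies, but asymptotically, in a factor model with random alphas.
\cite{dnx}

Here we determine the exact finite-sample limit. For $2\le p\le n$ and
$\zeta>0$, Directional Independence alone implies
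\begin{equation}
\label{eq:intro}
\E q(\hat w)\le
\zeta\,\frac{\E\chi_{n-p+1}}{\E\chi_n}\,
\E\Bigl(1-\frac{Z^2}{n\zeta^2}\Bigr)_+^{\frac{p-1}{2}}
<\frac{\sqrt{n-p+1}\,\zeta^2}{\sqrt{p-1+n\zeta^2}},
\end{equation}
where $Z$ is standard normal and $\chi_m$ is a chi variable with $m$ degrees of
freedom. The middle expression is the known mean for the sample Markowitz
portfolio. What is new is that it bounds the whole class, that no other member
attains it, and that the bound is zero for $p>n$.

The closest precedent we know is in testing. Simaika proved that Hotelling's
$T^2$ test is uniformly most powerful among tests whose power depends only on
$\zeta$. \cite{simaika} Related optimality questions for classification rules
were studied by Rao and by Das Gupta. \cite{rao,dasgupta} The standard route to
results like Simaika's uses completeness to pass from an invariant power
function to an invariant test. \cite[Chapter 6]{lehmann} We borrow that idea. It
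does not apply directly, because $q(\hat w)$ is not a statistic: it is a
nonlinear function of both the portfolio and the unknown parameters. Our main
step is to remove this obstacle with one fictitious observation.

\section{Portfolio signal-noise ratio}
\label{sec:main}

Throughout, $p\ge2$ and $\Sigma$ is positive definite. The signal-noise ratio
of a portfolio $w$ is
\begin{equation}
q(w)=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}},
\end{equation}
with $q(0)=0$, so that $|q(w)|\le\zeta$. We also set $\sgn0=0$. The sample is an
$n\times p$ matrix $X$, with $n\ge1$.

\begin{assumption}[Normal Returns]
The rows of $X$ are independent with law $\Nor(\mu,\Sigma)$.
\end{assumption}

This assumption is in force everywhere below. An \emph{estimator} is a
measurable function $\hat w=\hat w(X,U)$ with values in $\mathbb R^p$. Here $U$
is an optional source of randomness, independent of $X$, whose law does not
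involve the parameters. Write
\[
R(\mu,\Sigma)=\E_{\mu,\Sigma}\,q(\hat w).
\]

\begin{assumption}[Directional Independence]
\label{as:di}
On some non-empty open set of pairs $(\mu,\Sigma)$, the value $R(\mu,\Sigma)$ is
a function of $\zeta$ alone.
\end{assumption}

Pav's form of this assumption concerns the unit vector along
$\Sigma^{1/2}\hat w$. Its mean must have component $c_n(\zeta^2)$ in the optimal
direction, while the orthogonal component is an arbitrary function of
$(\mu,\Sigma)$. That is the same as requiring $R=\zeta c_n(\zeta^2)$ for all
parameters, so it implies Assumption~\ref{as:di}. We make no use of Residual
Independence.

The assumption holds if $\hat w(XG^\top,U)=G^{-\top}\hat w(X,U)$ for every
invertible $G$. Indeed $R$ is then invariant under
$(\mu,\Sigma)\mapsto(G\mu,G\Sigma G^\top)$, and these maps act transitively on
each level set of $\zeta$. This covers, for example, plug-in portfolios built
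from affine equivariant robust estimates of location and scatter. The
assumption only constrains an expectation, however, so no equivariance will be
available in the proof.

For $n\ge p$ we write the sample Markowitz portfolio in regression form,
\cite{britten}
\begin{equation}
\hat w_*=(X^\top X)^{-1}X^\top\one.
\end{equation}
When $n>p$ this is a positive multiple of $\hat\Sigma^{-1}\hat\mu$, by the
Sherman-Morrison formula. It is equivariant in the sense above, so we may define
\[
B_{n,p}(\zeta)=\E_{\mu,\Sigma}\,q(\hat w_*).
\]
Now let $\hat w$ be any estimator satisfying Assumption~\ref{as:di}.

\paragraph{A fictitious observation.}
Put
\[
\beta=\sqrt n\,\Sigma^{-1}\mu,\qquad y=X^\top\one/\sqrt n .
\]
The pair $(\beta,\Sigma)$ is a free parametrization of the model, and
$\beta^\top\Sigma\beta=n\zeta^2$. Let $z\sim\Nor(0,\Sigma)$ be independent of
$(X,U)$. The estimator does not see $z$. For fixed $w\ne0$, the variables
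$w^\top z$ and $\beta^\top z$ are centered and jointly normal with covariance
$\sqrt n\,w^\top\mu$. Regressing the second on the first gives
\begin{equation}
\label{eq:sign}
\E\bigl[\sgn(w^\top z)\,\beta^\top z\bigr]
=\frac{\sqrt n\,w^\top\mu}{w^\top\Sigma w}\,\E|w^\top z|
=\sqrt{2n/\pi}\;q(w).
\end{equation}
The two ends also agree for $w=0$. The likelihood ratio of $X$ under
$(\mu,\Sigma)$ against $(0,\Sigma)$ is
$\exp(\beta^\top y-\beta^\top\Sigma\beta/2)$. Hence, with
$s=\sgn(\hat w^\top z)$,
\begin{equation}
\label{eq:H}
H(\beta,\Sigma):=\sqrt{2n/\pi}\;e^{n\zeta^2/2}R(\mu,\Sigma)
=\E_{0,\Sigma}\bigl[s\,\beta^\top z\,e^{\beta^\top y}\bigr].
\end{equation}
This identity holds for every estimator. Its use is that $\Sigma$ no longer
appears inside the expectation.

\paragraph{From an open set to all parameters.}
Apart from a power of $\det\Sigma$ and the linear factor $\beta$, the right side
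of \eqref{eq:H} is a Laplace transform in $(\beta,\Sigma^{-1})$. It converges
absolutely on the whole parameter space, which is open and connected. So $H$ is
real analytic. For a $p\times p$ matrix $A$, the flow
\[
\phi_t(\beta,\Sigma)=\bigl(e^{-tA^\top}\beta,\;e^{tA}\Sigma e^{tA^\top}\bigr)
\]
preserves $\beta^\top\Sigma\beta$. The analytic function
$\frac{d}{dt}H\circ\phi_t\big|_{t=0}$ therefore vanishes on the open set of
Assumption~\ref{as:di}, and hence everywhere. Thus $H$ is invariant under all
these flows. Matrix exponentials generate the group of matrices of positive
determinant. Since $p\ge2$, that group acts transitively on each level set of
$\beta^\top\Sigma\beta$: first map $\Sigma$ to $I$, then rotate. It follows that
for some function $h$,
\begin{equation}
\label{eq:h}
H(\beta,\Sigma)=h(\beta^\top\Sigma\beta)\qquad\text{for all }\beta,\Sigma.
\end{equation}
By \eqref{eq:H} the function $t\mapsto H(te_1,I)$ is entire, and by \eqref{eq:h}
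it is even. So $h(t)=\sum_{j\ge0}h_jt^j$, with infinite radius of convergence.

\paragraph{Completeness.}
Let $N=\max(n+1,p)$. Form the $N\times p$ matrix $Y$ whose rows are those of
$X$, then $z^\top$, then $N-n-1$ further independent $\Nor(0,\Sigma)$ vectors.
Work under $\mu=0$, as in \eqref{eq:H}, and set
\[
M=Y^\top Y,\qquad V=YM^{-1/2}.
\]
Then $M$ is a nonsingular Wishart matrix with $N$ degrees of freedom and scale
$\Sigma$. The law of $Y$ is unchanged by left multiplication by an orthogonal
matrix. So $V$ is independent of $M$, and is uniform on the $N\times p$ matrices
with orthonormal columns, whatever $\Sigma$ is. With the orthonormal vectors
$a=(e_1+\dots+e_n)/\sqrt n$ and $b=e_{n+1}$ of $\mathbb R^N$, define
\[
u=V^\top a=M^{-1/2}y,\qquad v=V^\top b=M^{-1/2}z.
\]
Both have norm at most one. The sign $s$ is a function of $(M,V,U)$. Integrating
over $(V,U)$ at fixed $M$, put
\begin{equation}
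\label{eq:K}
K(\beta,M)=\E_{V,U}\bigl[s\,\beta^\top M^{1/2}v\,\exp(\beta^\top M^{1/2}u)\bigr].
\end{equation}
This function does not involve $\Sigma$. It is continuous in $\beta$, and is
bounded in absolute value by $re^r$, where $r^2=\beta^\top M\beta$. By
\eqref{eq:H} and \eqref{eq:h},
$\E_\Sigma K(\beta,M)=h(\beta^\top\Sigma\beta)$.

We construct a second function with the same expectation. The variable
$\beta^\top M\beta$ is distributed as $(\beta^\top\Sigma\beta)\chi_N^2$. Define
the entire function
\[
k(t)=\sum_{j\ge0}\frac{h_j}{\E\chi_N^{2j}}\,t^j .
\]
Since $\sum_j|h_j|t^j<\infty$ for all $t>0$, the variable $k(\beta^\top M\beta)$
is integrable, and termwise integration gives
$\E_\Sigma k(\beta^\top M\beta)=h(\beta^\top\Sigma\beta)$. So for each fixed
$\beta$,
\[
\E_\Sigma\bigl[K(\beta,M)-k(\beta^\top M\beta)\bigr]=0
\qquad\text{for every }\Sigma.
\]
The Wishart laws form an exponential family whose natural parameter
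$\Sigma^{-1}$ ranges over an open set of symmetric matrices. Such a family is
complete: an integrable function with mean zero under every member vanishes
almost everywhere. \cite[Theorem 4.3.1]{lehmann} Apply this to each rational
$\beta$, then use continuity in $\beta$. Outside a single null set of matrices
$M$, we obtain
\begin{equation}
\label{eq:rigid}
K(\beta,M)=k(\beta^\top M\beta)\qquad\text{for all }\beta\in\mathbb R^p.
\end{equation}

\paragraph{Averaging over an ellipsoid.}
Fix such an $M$, and $r>0$. Let $\omega$ be uniform on the unit sphere of
$\mathbb R^p$. By symmetry about the axis $u$, which is almost surely non-zero,
\begin{equation}
\label{eq:lambda}
\E_\omega\bigl[r\omega\,e^{r\omega^\top u}\bigr]=\lambda_r(\|u\|)\,u,
\qquad
\lambda_r(t)=\frac rt\,\E\bigl[\omega_1\sinh(rt\omega_1)\bigr]>0.
\end{equation}
Substitute $\beta=rM^{-1/2}\omega$ in \eqref{eq:rigid}. The right side is
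$k(r^2)$ for every $\omega$. Averaging the left side over $\omega$, by
\eqref{eq:K} and \eqref{eq:lambda}, gives
\begin{equation}
\label{eq:k}
k(r^2)=\E_{V,U}\bigl[s\;u^\top v\;\lambda_r(\|u\|)\bigr].
\end{equation}

If $n<p$, then $N=p$ and $V$ is an orthogonal matrix. So
$u^\top v=a^\top b=0$. Then $k$, $h$ and $R$ vanish identically.

If $n\ge p$, then $M=X^\top X+zz^\top$, and the Sherman-Morrison formula gives
\begin{equation}
\label{eq:sm}
u^\top v=y^\top M^{-1}z
=\frac{\hat w_*^\top z}{\sqrt n\,\bigl(1+z^\top(X^\top X)^{-1}z\bigr)}.
\end{equation}
So $u^\top v$ is almost surely non-zero, and its sign is
$s_*=\sgn(\hat w_*^\top z)$. Equation \eqref{eq:k} also applies to the estimator
$\hat w_*$, with $s_*$ in place of $s$. Subtract the two versions, which hold
for all $r>0$ outside one null set of $M$. For $\beta\ne0$, set
$r=\sqrt{\beta^\top M\beta}$ and integrate over $M$. By \eqref{eq:H},
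\begin{equation}
\label{eq:gap}
B_{n,p}(\zeta)-R(\mu,\Sigma)
=\sqrt{\frac{\pi}{2n}}\;e^{-n\zeta^2/2}\,
\E_{0,\Sigma}\Bigl[(1-ss_*)\,|u^\top v|\,
\lambda_{\sqrt{\beta^\top M\beta}}(\|u\|)\Bigr].
\end{equation}
The right side is non-negative, and is zero only if $s=s_*$ almost surely. In
that case, for almost every $(X,U)$, the linear forms $\hat w^\top z$ and
$\hat w_*^\top z$ have the same sign for almost every $z$. Then $\hat w$ is a
positive multiple of $\hat w_*$. The laws of $X$ under different parameters have
the same null sets, so this conclusion holds under all of them.

Together with the evaluation of $B_{n,p}$ in Section~\ref{sec:eval}, this
establishes our main result.

\begin{theorem}
\label{thm:main}
Let $\hat w$ be an estimator, possibly randomized, built from $n$ independent
Gaussian observations of $p\ge2$ assets. Suppose it satisfies
Assumption~\ref{as:di}.
\begin{enumerate}
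\item If $p\le n$, then for every $\Sigma$ and every $\mu\ne0$,
\begin{equation}
\label{eq:main}
\E q(\hat w)\le B_{n,p}(\zeta)<\frac{\sqrt{n-p+1}\,\zeta^2}{\sqrt{p-1+n\zeta^2}},
\end{equation}
where
\begin{equation}
\label{eq:B}
B_{n,p}(\zeta)=\zeta^2\sqrt{\frac n2}\;
\frac{\Gamma(\frac{p+1}2)\,\Gamma(\frac{n-p+2}2)\,\Gamma(\frac n2)}
{\Gamma(\frac{p+2}2)\,\Gamma(\frac{n-p+1}2)\,\Gamma(\frac{n+1}2)}\;
{}_1F_1\Bigl(\frac12;\frac{p+2}2;-\frac{n\zeta^2}2\Bigr).
\end{equation}
\item If $p\le n$, the sample Markowitz portfolio satisfies the assumption and
attains $B_{n,p}(\zeta)$ at every parameter. If $\hat w$ attains it at even one
parameter with $\mu\ne0$, then $\hat w$ is almost surely a positive multiple of
the sample Markowitz portfolio.
\item If $p>n$, then $\E q(\hat w)=0$ for every $\mu$ and $\Sigma$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:pav} is therefore never attained when $\zeta>0$. For
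$p\le n$ it is too large by a factor of more than $\sqrt{n/(n-p+1)}$. The
difference is qualitative when the signal is strong. Inequality \eqref{eq:pav}
allows the captured fraction $\E q(\hat w)/\zeta$ to approach one as
$\zeta\to\infty$. Theorem~\ref{thm:main} keeps it below $\sqrt{(n-p+1)/n}$.

\section{Expected signal-noise ratio of the Markowitz portfolio}
\label{sec:eval}

It remains to verify \eqref{eq:B} and the strict inequality in \eqref{eq:main}.
The mean of $q(\hat w_*)$ is due to Kan, Wang and Zheng, and the Beta law below
is the real analogue of a result of Reed, Mallett and Brennan. \cite{kwz,rmb} We
include a derivation, which also covers $n=p$.

By equivariance take $\Sigma=I$ and $\mu=\zeta e_1$, and let
$\theta=\sqrt n\zeta$. Then $y\sim\Nor(\theta e_1,I)$ and
$X^\top X=yy^\top+D^\top D$, where $D$ is an $(n-1)\times p$ standard Gaussian
matrix independent of $y$. Let $\psi$ be the angle between $\hat w_*$ and $y$.
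Given $y$, the law of $\hat w_*$ is invariant under orthogonal maps fixing $y$.
Therefore
\[
\E\Bigl[\frac{\hat w_*}{\|\hat w_*\|}\Bigm|y\Bigr]
=\E[\cos\psi\mid y]\,\frac{y}{\|y\|}.
\]

Rotate $y$ onto the positive first axis, and split $D=(D_1,D_2)$ after its first
column. We have $y^\top\hat w_*>0$. The last $p-1$ of the equations
$X^\top X\hat w_*=\sqrt n\,y$ then show that $\hat w_*$ is a positive multiple of
$(1,-g)$, where $g=W^{-1}D_2^\top D_1$ and $W=D_2^\top D_2$. Given $D_2$, we have
$g\sim\Nor(0,W^{-1})$. Thus $\|g\|^2$ has the law of $\xi^\top W^{-1}\xi$, with
$\xi\sim\Nor(0,I_{p-1})$ independent of $W$. This is Hotelling's null law, the
ratio $\chi^2_{p-1}/\chi^2_{n-p+1}$ of independent variables.
\cite[Theorem 5.2.2]{anderson} Hence $\cos^2\psi=1/(1+\|g\|^2)$ is
$\mathrm{Beta}(\frac{n-p+1}2,\frac{p-1}2)$, independently of $y$, and
\begin{equation}
\label{eq:factor}
B_{n,p}(\zeta)=\zeta\,\rho_{n,p}\,\kappa_p(\sqrt n\zeta),\qquad
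\rho_{n,p}=\E\cos\psi,\qquad\kappa_p(\theta)=\E\frac{y_1}{\|y\|}.
\end{equation}

The factor $\rho_{n,p}$ is the cost of estimating the covariance. The Beta
moments and Jensen's inequality give
\begin{equation}
\label{eq:rho}
\rho_{n,p}
=\frac{\Gamma(\frac{n-p+2}2)\,\Gamma(\frac n2)}
{\Gamma(\frac{n-p+1}2)\,\Gamma(\frac{n+1}2)}
=\frac{\E\chi_{n-p+1}}{\E\chi_n}<\sqrt{\frac{n-p+1}{n}}.
\end{equation}

The factor $\kappa_p$ is the cost of estimating the mean. Combine
\[
\frac1{\|y\|}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t\|y\|^2}\,dt,
\qquad
\E\bigl[y_1e^{-t\|y\|^2}\bigr]
=\frac{\theta\,e^{-t\theta^2/(1+2t)}}{(1+2t)^{1+p/2}},
\]
and substitute $x=2t/(1+2t)$. With $Z$ standard normal, this gives
\begin{equation}
\label{eq:kappa}
\kappa_p(\theta)
=\frac{\theta}{\sqrt{2\pi}}\int_0^1x^{-\frac12}(1-x)^{\frac{p-1}2}e^{-\theta^2x/2}\,dx
=\E\Bigl(1-\frac{Z^2}{\theta^2}\Bigr)_+^{\frac{p-1}2}.
\end{equation}
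The integral is Euler's representation of ${}_1F_1$, which yields \eqref{eq:B}.
Finally, $(1-x)_+<e^{-x}$ for $x>0$, so
\begin{equation}
\label{eq:kappabound}
\kappa_p(\theta)<\E\,e^{-(p-1)Z^2/(2\theta^2)}=\frac{\theta}{\sqrt{p-1+\theta^2}}.
\end{equation}
Multiplying \eqref{eq:rho} by \eqref{eq:kappabound} completes the proof of
Theorem~\ref{thm:main}.

\section{Diversification}

Suppose the population ratio of the first $p$ assets is
$\zeta_p=\zeta_1p^\gamma$, with $\zeta_1,\gamma>0$. The bound \eqref{eq:pav}
eventually falls with $p$ if $\gamma<1/4$, and grows without limit if
$\gamma>1/4$. \cite{pav2014} Because Theorem~\ref{thm:main} is sharp, we can
examine the best performance in the class itself. It turns down for every
$\gamma$.

Let $2\le p<n$ and $m=n-p+1$. By \eqref{eq:kappa}, $\kappa_p(\theta)/\theta$ is
strictly decreasing in both $p$ and $\theta$. Also
$\E\chi_{m-1}/\sqrt{m-1}\le\E\chi_m/\sqrt m$, since a mean of $m$ squared normals
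is the average of its leave-one-out means and the square root is concave. From
\eqref{eq:factor} and \eqref{eq:rho},
\[
\log\frac{B_{n,p+1}(\zeta_{p+1})}{B_{n,p}(\zeta_p)}
<2\gamma\log\Bigl(1+\frac1p\Bigr)+\frac12\log\Bigl(1-\frac1m\Bigr)
<\frac{2\gamma}{p}-\frac1{2m}.
\]
So one more asset strictly lowers the best expected signal-noise ratio whenever
\begin{equation}
\frac{4\gamma}{1+4\gamma}\,(n+1)\le p<n,
\end{equation}
and beyond $p=n$ that ratio is zero. Independent assets of equal quality have
$\gamma=1/2$. Even for them, enlarging the universe is harmful once
$p\ge2(n+1)/3$.

\section{Generalizations}

\subsection{Arbitrary estimators}

Some assumption is needed for a bound at every parameter, since a constant
portfolio earns $\zeta$ when it happens to be optimal. Without
Assumption~\ref{as:di}, the bound $B_{n,p}$ still holds on average. It also
nearly holds somewhere in every band of values of $\zeta$, with an error
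exponentially small in $p$.

The averaging measure is the prior that Kiefer and Schwartz introduced to prove
admissibility of the $T^2$ test and of classification rules. \cite{ks} We use it
with sample size $n+1$, to account for the fictitious observation. For $\tau>0$
and $\eta\in\mathbb R^p$, set
\[
\Sigma^{-1}=I+\eta\eta^\top,\qquad\beta=\tau\eta,\qquad
t=\frac{\|\eta\|^2}{1+\|\eta\|^2},
\]
so that $n\zeta^2=\tau^2t$. Let $\pi_\tau$ be the law of $(\mu,\Sigma)$ when
$\eta$ has density proportional to $(1+\|\eta\|^2)^{-(n+1)/2}e^{\tau^2t/2}$. This
is integrable for $n\ge p$.

\begin{theorem}
\label{thm:all}
Let $2\le p\le n$, and let $\hat w$ be any estimator.
\begin{enumerate}
\item For every $\tau>0$,
$\int R\,d\pi_\tau\le\int B_{n,p}(\zeta)\,d\pi_\tau$. Equality holds only if
$\hat w$ is almost surely a positive multiple of $\hat w_*$.
\item If, for some $\zeta_0>0$, we have $R\ge B_{n,p}(\zeta)$ whenever
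$\zeta<\zeta_0$, then $\hat w$ is almost surely a positive multiple of
$\hat w_*$. In particular, $\hat w_*$ is admissible for expected signal-noise
ratio.
\item Let $p<n$, $\zeta_0>0$ and $0<\delta<1$, and suppose that
$\epsilon=2e^{-p\delta^2/8}<1$. Then
\[
\inf_{(\mu,\Sigma):\;|\zeta^2/\zeta_0^2-1|\le\delta}
\bigl[R(\mu,\Sigma)-B_{n,p}(\zeta)\bigr]
\le\frac{2\zeta_0\sqrt\epsilon}{1-\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write out \eqref{eq:H} with $M=X^\top X+zz^\top$. The density of $(X,z)$ under
$(0,\Sigma)$ is a constant times
$(1+\|\eta\|^2)^{(n+1)/2}\exp(-\frac12\tr M-\frac12\eta^\top M\eta)$. The prior
cancels both the first factor and $e^{-n\zeta^2/2}$. So, with positive constants
$C$, $C'$ that do not depend on the estimator,
\begin{align*}
\int R\,d\pi_\tau
&=C\int\E_U[s]\,e^{-\frac12\tr M}
\int\eta^\top z\;e^{\tau\eta^\top y-\frac12\eta^\top M\eta}\,d\eta\;dX\,dz\\
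&=C'\int\E_U[s]\;y^\top M^{-1}z\;
\frac{\exp\bigl(\frac{\tau^2}2y^\top M^{-1}y-\frac12\tr M\bigr)}{\sqrt{\det M}}
\;dX\,dz.
\end{align*}
Fubini's theorem applies because $\E|\beta^\top z|\le\sqrt n\zeta\le\tau$. By
\eqref{eq:sm}, the last integral is largest exactly when $s=s_*$ almost
everywhere. This proves the first claim. The second follows on taking
$\tau=\sqrt n\zeta_0$.

For the third, note that $t$ has density proportional to
\[
t^{p/2-1}(1-t)^{(n-p-1)/2}e^{\tau^2t/2},\qquad0<t<1.
\]
Its mean is continuous and increasing in $\tau$, so we can choose $\tau$ with
$\int\zeta^2d\pi_\tau=\zeta_0^2$. Let $f$ be the density of $\zeta^2/\zeta_0^2$,
and $f_0$ that of $\chi^2_p/p$. Both have mean one. Since $n>p$, the ratio
$f/f_0$ is log-concave on $(0,\infty)$, so $\{f>f_0\}$ is a bounded interval.
Given a convex $\varphi$, let $\ell$ be the affine function that agrees with it
at the ends of this interval. Then $(\varphi-\ell)(f-f_0)\le0$ and
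$\int\ell\,(f-f_0)=0$, whence $\int\varphi f\le\int\varphi f_0$.

Taking $\varphi$ exponential shows that the Chernoff bounds for $\chi_p^2/p$
apply to $\zeta^2/\zeta_0^2$. The complement of the band
$\mathcal A=\{|\zeta^2/\zeta_0^2-1|\le\delta\}$ therefore has probability at most
\[
e^{-\frac p2(\delta-\log(1+\delta))}+e^{-\frac p2(-\delta-\log(1-\delta))}
\le\epsilon.
\]
Since $R-B_{n,p}\ge-2\zeta$, the first claim and the Cauchy-Schwarz inequality
give
\[
\pi_\tau(\mathcal A)\,\inf_{\mathcal A}(R-B_{n,p})
\le2\int_{\mathcal A^c}\zeta\,d\pi_\tau\le2\zeta_0\sqrt\epsilon .
\]
As $\pi_\tau(\mathcal A)\ge1-\epsilon$, the third claim follows.
\end{proof}

\subsection{Subspace constraints}

Suppose $\hat w$ must lie in a fixed subspace of dimension $p_0$, where
$2\le p_0\le n$. Suppose also that, at all parameters, $R$ depends only on the
best ratio $\zeta_J$ available in that subspace. Choose coordinates so that the
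subspace consists of the first $p_0$ assets. To evaluate $R$ we may take the
other returns to be independent standard normals, and absorb them into $U$.
Theorem~\ref{thm:main} then gives
\begin{equation}
\E q(\hat w)\le B_{n,p_0}(\zeta_J),
\end{equation}
with equality for the sample Markowitz portfolio of the subspace.

\subsection{Hedging constraints}

Now suppose that $p_g\ge1$ fixed, linearly independent portfolios are to be
hedged out. As in \cite[Theorem 5.4]{pav2014}, an estimator is scored on its
hedged part, computed with the true covariance. The hedged subspace depends on
$\Sigma$, so the preceding argument does not apply.

Choose coordinates so that the returns to be hedged out are the first $p_g$.
Split $X=(F,X_r)$ and $w=(w_f,w_r)$ accordingly, and write
\[
X_r=\one\alpha^\top+FL+\mathcal E,
\]
where the rows of $\mathcal E$ are independent $\Nor(0,\Psi)$ and independent of
$F$. The parameters $(\alpha,L,\Psi)$ vary freely of the mean and covariance
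$(\mu_f,\Sigma_f)$ of the rows of $F$. The hedged part of $w$ is $(-Lw_r,w_r)$.
Its signal-noise ratio, and the maximum of that ratio, are
\[
q_h(w)=\frac{w_r^\top\alpha}{\sqrt{w_r^\top\Psi w_r}},\qquad
\zeta_h=\sqrt{\alpha^\top\Psi^{-1}\alpha}.
\]
Let $d=n-\one^\top F(F^\top F)^{-1}F^\top\one$.

\begin{theorem}
\label{thm:hedge}
Let $p_g+2\le p\le n$. Suppose $\E q_h(\hat w)$ is a function of
$(\zeta_h,\mu_f,\Sigma_f)$ alone. Then for $\zeta_h>0$,
\begin{equation}
\begin{split}
\E q_h(\hat w)
&\le\zeta_h\,\rho_{n-p_g,\,p-p_g}\,\E\,\kappa_{p-p_g}\bigl(\sqrt d\,\zeta_h\bigr)\\
&<\sqrt{\frac{n-p+1}{n-p_g}}\;
\frac{\sqrt n\,\zeta_h^2}{\sqrt{p-p_g-1+n\zeta_h^2}}.
\end{split}
\end{equation}
The first inequality is an equality for $\hat w=\hat w_*$.
\end{theorem}

\begin{proof}
The statistic $T=(F^\top\one,F^\top F)$ is complete and sufficient for
$(\mu_f,\Sigma_f)$. It determines $d$, and $0<d\le n$ almost surely. Let
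$R_T(\alpha,L,\Psi)=\E[q_h(\hat w)\mid T]$. By sufficiency this does not involve
$(\mu_f,\Sigma_f)$. It is bounded by $\zeta_h$ in absolute value, and is
continuous in $(\alpha,L,\Psi)$ by Scheff\'e's lemma. For two triples with the
same $\zeta_h$, completeness shows that the two values of $R_T$ agree for almost
every $T$. Using a countable dense set of such pairs, we find that for almost
every $T$, the function $R_T$ depends on $\zeta_h$ alone. Condition on such a $T$.

Since $R_T$ does not depend on $L$, we may draw $L$ at random without changing
it. When $I-\Psi$ is positive definite, take
\[
L=-(F^\top F)^{-1}F^\top\one\,\alpha^\top+(F^\top F)^{-1/2}\,\Xi\,(I-\Psi)^{1/2},
\]
where $\Xi$ is an independent $p_g\times(p-p_g)$ standard Gaussian matrix. This
choice involves $F$ only through $T$. Given $F$, the matrix
\[
Q=(F^\top F)^{-1/2}F^\top X_r
=\Xi(I-\Psi)^{1/2}+(F^\top F)^{-1/2}F^\top\mathcal E
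\]
is standard Gaussian.

Put $c=\sqrt{d/(n-p_g)}$. Choose, measurably in $F$, an $(n-p_g)\times n$ matrix
$O$ with orthonormal rows such that $OF=0$ and $O\one=c\one$. This is possible
because the component of $\one$ orthogonal to the columns of $F$ has squared
length $d$. Then $OX_r=c\one\alpha^\top+O\mathcal E$ has independent
$\Nor(c\alpha,\Psi)$ rows, and is independent of $(F,Q)$. The sample can be
recovered from $(OX_r,F,Q)$, and the law of $(F,Q,U)$ does not involve
$(\alpha,\Psi)$.

Thus $\hat w_r$ is a randomized estimator based on $n-p_g$ observations of
$p-p_g$ assets, with population ratio $c\zeta_h$. On the open set where $I-\Psi$
is positive definite, its expected signal-noise ratio is $cR_T$. It therefore
satisfies Assumption~\ref{as:di}. Every value of $\zeta_h$ occurs in that set, so
Theorem~\ref{thm:main} and \eqref{eq:factor} give
\[
R_T\le\zeta_h\,\rho_{n-p_g,\,p-p_g}\,\kappa_{p-p_g}\bigl(\sqrt d\,\zeta_h\bigr).
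\]
Averaging over $T$ proves the first inequality. The second follows from
\eqref{eq:rho}, \eqref{eq:kappabound} and $d\le n$.

By the formula for partitioned regression, the second block of $\hat w_*$ is
$(X_r^\top O^\top OX_r)^{-1}X_r^\top O^\top O\one$. This is $c$ times the sample
Markowitz portfolio of $OX_r$, whose law given $F$ does not depend on $L$. That
gives the case of equality.
\end{proof}

\section{Examples}

Table~\ref{tab:ex} evaluates the bounds in three settings suggested by
\cite{pav2014}.

\begin{table}[ht]
\centering
\begin{tabular}{lrr|ccc}
\hline
sample & $p$ & $\zeta$ & bound \eqref{eq:pav} & right side of \eqref{eq:main}
& $B_{n,p}(\zeta)$\\
\hline
1012 days (4 years) & 6 & 1.25 & 0.932 & 0.929 & 0.898\\
60 months (5 years) & 11 & 0.99 & 0.568 & 0.518 & 0.500\\
260 weeks (5 years) & 96 & 1.00 & 0.224 & 0.178 & 0.177\\
\hline
\end{tabular}
\caption{Upper bounds on expected signal-noise ratio, in annualized units.}
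\label{tab:ex}
\end{table}

The first row is the setting of Pav's simulations, in which the sample Markowitz
portfolio fell about $4\%$ short of \eqref{eq:pav}. He left open whether the
bound was loose or the estimator inefficient. Theorem~\ref{thm:main} shows that
the whole gap is slack in the bound.

The second row is his calibration of the experiment of DeMiguel \emph{et al.},
for which he reports a Sharpe ratio of about $0.65$ for equal weights.
\cite{demiguel,pav2014} With five years of monthly data, the best directionally
independent estimator can expect $0.50$.

The third row has roughly the dimensions of his S\&P 100 study, with an
illustrative value of $\zeta$. Here nearly all of the improvement comes from the
covariance factor, $\rho_{260,96}\approx0.796$.

\section{Discussion}

Theorem~\ref{thm:main} says that a method which beats the sample Markowitz
portfolio anywhere must favor some markets over others with the same $\zeta$. By
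Theorem~\ref{thm:all}, it must also do worse somewhere. Shrinkage, factor models
and long-only constraints can be very useful, but their advantage rests on prior
information about $(\mu,\Sigma)$. Neither theorem limits their performance in a
market where that information is correct.

It matters that the function $c_n$ in Directional Independence does not depend
on $\Sigma$. This is how the assumption is stated in \cite{pav2014}, although the
proof there uses it at one $\Sigma$ at a time. If it is imposed at just one
$\Sigma$, the estimator may have that covariance built in, and the problem is a
textbook one. Take $\Sigma=I$ and $\mu$ uniform on the sphere of radius $\zeta$.
By \eqref{eq:lambda}, the posterior mean of $\mu$ points along $y$, so the sharp
bound is $\zeta\kappa_p(\sqrt n\zeta)$, attained by $\hat w=\hat\mu$. This value
lies strictly between $B_{n,p}(\zeta)$ and \eqref{eq:pav}. The example also shows
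that equivariance under orthogonal matrices alone does not imply
Assumption~\ref{as:di}, contrary to a remark in \cite{pav2014}.

Sharpness in Theorem~\ref{thm:main} refers to the class defined by Directional
Independence. Residual Independence, read literally, would exclude even
$\hat w_*$, whose residual has total variance $1-(B_{n,p}(\zeta)/\zeta)^2$,
which varies with $\zeta$.

\subsection{Future work}

Three questions are not settled here.
\begin{enumerate}
\item Our results concern the model with constant mean. What is the sharp bound
when the mean is linear in several observed features?
\item If the entire law of $q(\hat w)$ depends only on $\zeta$, is it
stochastically dominated by the law of $q(\hat w_*)$?
\item The fictitious observation and the completeness argument both use
normality. Is there an analogue of \eqref{eq:gap} for elliptical returns?
\end{enumerate}

\end{document}
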